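# THE NUMBER OF PASSES NEEDED TO OPTIMIZE SEARCH FOR A MOVING TARGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Brown's algorithm optimizes search for a moving target by making repeated passes through the $T$ time periods, solving one stationary target problem in each. We determine its worst-case rate, up to an absolute constant, for finitely many cells, divisible effort, and an exponential detection function.

For $T\ge3$, the largest possible shortfall in detection probability after $k$ passes is of order $\min\{1,T/k\}$. The lower bound uses two cells, the usual myopic start, and a multiscenario target chosen according to $T$ and $k$.

Slow convergence also occurs for a single Markov chain with cell-dependent sweep widths. From the myopic start, the shortfall can remain at least $1/100$ for a number of passes proportional to $T$. From an unfavorable initial plan, it can remain nearly $1/2$.

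The factor $T$ is avoidable. A damped algorithm, which also solves $T$ stationary problems per pass, has relative shortfall at most $6/(k+4)$ for every target motion.

## PREFACE

The algorithm studied here is due to Brown (reference [b]). Stone, Brown, Buemi, and Hopkins (reference [a]) developed it for mixtures of Markov chains and for simulated motion. They proved convergence without giving a rate. In their Markovian examples, the detection probability settles to three decimals by the second pass. Washburn (reference [c]) extended the method to other objectives. We know of no earlier determination of its worst-case rate.

The algorithm is a case of cyclic block minimization. General rates for such methods (references [d] and [e]) involve smoothness constants and distances, which in a search problem depend on the efforts and sweep widths. Our upper bound follows the pattern of reference [d], comparing the remaining error with the gain in one pass, but it depends only on $T$ and $k$.

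The closest lower bound is that of Sun and Ye (reference [f]) for unconstrained quadratics. Our Example 3 adapts their slowly decaying wave, and covers only $k\ge T^2$. The range $k<T^2$ and the Markov examples require different constructions. Repeated best responses are also known to stall in games with discrete actions (reference [g]). Those games can have suboptimal equilibria, which the concave problem studied here cannot.

The damped algorithm borrows its step sizes from the conditional gradient method (see reference [h]). Its analysis uses a comparison of marginal gains like the one for greedy algorithms in reference [i].

## SUMMARY

Chapter I states the problem. Chapter II constructs a Markov target for which the algorithm keeps covering one path while uncovering another, with almost no net gain (Theorem 1). Chapter III obtains the lower bound of order $\min\{1,T/k\}$ for general motion (Theorem 2). Chapter IV proves the matching upper bound and analyzes the damped algorithm (Theorems 3 and 4).

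Thus, over all motions and for small $\varepsilon$, guaranteeing shortfall $\varepsilon$ takes on the order of $T/\varepsilon$ passes of Brown's algorithm. For the damped algorithm, $6/\varepsilon$ passes suffice.

## CHAPTER I. INTRODUCTION

This chapter fixes notation and recalls the algorithm.

### Basic Search Problem

The target occupies cell $X_t$ of a finite set at time $t=1,\dots,T$. Cell $j$ has unit area and sweep width $W(j)\ge0$. A plan places effort $\psi(j,t)\ge0$ in cell $j$ at time $t$, with $\sum_j\psi(j,t)=m(t)$.

The *exposure* of a path at time $t$ is $x_t=W(X_t)\psi(X_t,t)$, and its *survival* is $u=\exp(-\sum_t x_t)$. The detection probability is $P[\psi]=1-Eu$. Let $P^*$ be its maximum.

### Description of the Algorithm

A *pass* visits $t=1,\dots,T$ in order. At each $t$ it replaces the allocation by one that maximizes $P$, with the other periods held fixed. The *myopic start* is $\psi=0$, for which the first pass produces the myopic plan.

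The *shortfall* $\delta_k$ is $P^*$ minus the detection probability after $k$ passes. It is nonincreasing in $k$.

Call $E[u;X_t=j]$ the *residual weight* of cell $j$ at time $t$, and call $W(j)E[u;X_t=j]$ its *marginal value*. Concavity gives the following standard test.

REALLOCATION CONDITION. *An allocation for period $t$ is optimal if and only if it uses only cells of greatest marginal value, computed with that allocation in place.*

The optimal allocation is unique if some cell of positive width has positive probability at time $t$. The condition also implies
$$E[ux_t]\ge E[uy_t]\tag{I-1}$$
whenever $y_t$ is the exposure from another allocation of at most $m(t)$.

## CHAPTER II. MARKOVIAN MOTION

The first section describes a ring of target tracks, and the second builds two examples from it. The third follows the algorithm through these examples to prove the following result.

THEOREM 1. *Consider targets that follow a single Markov chain, with $m(t)=1$ and cell-dependent sweep widths, some of which are zero.*

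*(a) There is $c>0$ such that, for every sufficiently large $T$, some problem has $\delta_k\ge1/100$ for all $k\le cT$ from the myopic start.*

*(b) For every $\eta>0$ there is $c_\eta>0$ with the following property. For every sufficiently large $T$, there are a problem with $P^*\ge1-\eta$ and an initial plan such that the detection probability after $k$ passes is at most $1/2+\eta$ for all $k\le c_\eta T$.*

### Target Motion Model

Throughout this chapter, $n$ is a sufficiently large even integer. For $0\le i\le n$, put
$$f_i=\sin^2\frac{\pi i}{2n},\qquad A_i=f_i+\frac1{n^2},\qquad B_i=1-f_i+\frac{50(2n-i)}{n^2}.$$
For $-n\le i<0$, put $A_i=2^i/n^2$ and $B_i=B_{i+1}e^{A_{i+1}}$. Then $B_{-n}=1+100/n+O(n^{-2})$. Define
$$a_i=\ln\frac{A_i}{A_{i-1}},\quad b_i=\ln\frac{B_{i-1}}{B_i}\quad(-n<i\le n),\qquad a_{-n}=1,\quad b_{-n}=\Big(1-\frac1n\Big)\frac{A_{-n}}{B_{-n}}.$$

A *track* is a sequence of cells, one for each period. Different tracks and different periods use different cells. Widths not specified below are zero. We give paths unnormalized weights, which does not affect the algorithm.

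Fix an odd $N\ge3$. For $j=1,\dots,N$, *main path* $j$ has weight 1 and follows track $j$. Track and zone indices are taken modulo $N$.

Time consists of $N$ consecutive *zones*, each with $2n+1$ steps labeled $-n,\dots,n$. At step $i$ of zone $j$, track $j-1$ has width $a_i$ and track $j$ has width $b_i$.

Just before each step of zone $j+1$, a *feeder* path of weight $\beta_j$ leaves a track of its own and joins track $j$ permanently. We take
$$\beta_j=n^{-4}\quad(j<N),\qquad\beta_N=n^{-13}.$$
The feeders of track $j$ weigh at most $3n\beta_j$ in total. They are on track $j$ during zone $j$ only when $j=N$.

Zone $j$ is *loaded* if all its effort is on track $j-1$. It is *deep* if its effort multiplies the survival of main path $j-1$ by at most $2^{-n/2}$. A loaded zone is deep.

### Examples

**Example 1: The ring.** Use the model above. In the initial plan, each even zone is loaded, and each odd zone $j$ puts all its effort on track $j$.

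**Example 2: The ring with a myopic start.** Take $N=3$ and put $\rho_i=2^{i-2n}$ for $1\le i\le2n$. Add tracks $s,y,z,r$, with initial weights $1$, $61$, $10$, and $\sum_i4\rho_i<8$, respectively. The periods occur in the following order.

1. In the first period, $y$ has width 1 and $r$ has width $\ln16$.
2. In the second period, $y$ has width 10.
3. The three zones follow. At step $i$ of zone 3, track $s$ has width $b_i$, as track 3 does.
4. There are $2n$ *closing periods*. Just before the $i$th, weight $4\rho_i$ moves permanently from $r$ to $s$. During it, $s$ has width $\ln2$ and $z$ has width $\rho_i(\ln2)/5$.

Both targets are Markovian. Only track $r$ branches, and all paths in a cell of $r$ have the same past.

### Proof of Slow Convergence

LEMMA 1. *We have $a_iA_i<b_iB_i$ for $i>-n$. Moreover, $\sum_ib_i\le\ln n$, and for every $i$,*
$$\frac1{2n^2}\le a_i\le2,\qquad 0<b_i\le n^3A_i.$$

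*Proof.* The bound on the sum follows from $B_n=50/n$. The assertions for $i=-n$ are immediate. For $-n<i\le0$, use $a_i=\ln2$, $b_i=A_i$, and $B_i\ge1$.

For $i\ge1$, let $p=f_i-f_{i-1}$ and $q=B_{i-1}-B_i=p+50/n^2$. Both $\sqrt f$ and $\sqrt{1-f}$ change by at most $\pi/2n$ per step. Hence
$$p^2\le\frac{20A_{i-1}}{n^2},\qquad p^2\le\frac{10(1-f_{i-1})}{n^2},\qquad q^2\le2p^2+\frac{5000}{n^4}\le\frac{20B_{i-1}}{n^2}.$$
The inequalities $1-1/x\le\ln x\le x-1$ now give
$$a_iA_i\le p+\frac{p^2}{A_{i-1}}\le p+\frac{20}{n^2},\qquad b_iB_i\ge q-\frac{q^2}{B_{i-1}}\ge p+\frac{30}{n^2}.$$
Also $p\ge\sin^2(\pi/2n)\ge n^{-2}$, so $a_i\ge p/A_i\ge1/(2n^2)$. Finally, $e^{a_i}=1+p/A_{i-1}\le1+\sqrt{20}<e^2$, and $b_i\le\ln n\le n^3A_i$. ∎

LEMMA 2 (Loading). *If zone $j+1$ is deep when the algorithm reaches zone $j$, then zone $j$ becomes loaded. In the first pass from $\psi=0$, every zone becomes deep.*

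*Proof.* Place all the effort of step $i$ on track $j-1$. The newest feeder receives exposure at most $a_i+\ln(A_n/A_i)$ in this zone and at most $\ln n$ elsewhere. The marginal value of track $j-1$ is therefore at least
$$a_ie^{-a_i}\beta_{j-1}\frac{A_i}{nA_n}\ge n^{-4}\beta_{j-1}A_i.$$
The residual weight of track $j$ is at most $2^{-n/2}$, plus $3n^{-12}$ if $j=N$. In either case it is less than $n^{-7}\beta_{j-1}$. Since $b_i\le n^3A_i$, the reallocation condition holds.

In the first pass there is no later effort. For $-n<i\le-n/2$, the newest feeder gives track $j-1$ marginal value at least $\beta_{j-1}(\ln2)/2$. Track $j$ has marginal value at most $2b_i\le2^{-n/2}$. These $n/2$ steps therefore go entirely to track $j-1$. ∎

LEMMA 3 (Exchange). *Suppose that, when the algorithm reaches zone $j$, zones $j-1$ and $j$ are loaded and main path $j$ has survival $w\ge1/2$. After zone $j$ is reallocated, main path $j-1$ has survival at least $(1-102/n)w$.*

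*Proof.* Write $\beta=\beta_{j-1}$. Let $U\in[w,1+1/n]$ be the initial residual weight of track $j$ in this zone.

At step $-n$, place effort $x$ on track $j-1$ and $1-x$ on track $j$. Put $U'=Ue^{-b_{-n}(1-x)}$. The marginal values are $(1+\beta)e^{-x}A_{-n}/A_n$ and $b_{-n}U'$. They agree when
$$(1+\beta)e^{-x}=\Big(1-\frac1n\Big)\frac{U'A_n}{B_{-n}}.\tag{II-1}$$
For $0\le x\le1$, the right side lies in $(0.4,1)$, while the left side falls from above 1 to below $0.4$. Thus (II-1) has a solution, and the algorithm selects it.

Now suppose that steps $-n+1,\dots,i$ put all their effort on track $j$. Its residual weight is then $U'B_i/B_{-n}$. By (II-1) and $\beta\le n^{-4}$, the residual weight of track $j-1$ at step $i$ is at most
$$(e^{-x}+3n\beta)\frac{A_i}{A_n}\le\frac{U'A_i}{B_{-n}}.$$
Lemma 1 shows that the reallocation condition holds at step $i$. By induction, every step after the first goes to track $j$.

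Main path $j-1$ is left with survival $e^{-x}$. By (II-1), this is at least $(1-101/n-O(n^{-2}))w$. ∎

We say that such an exchange *frees* path $j-1$.

*Proof of Theorem 1(b).* In Example 1, number the algorithm's visits to zones $\nu=1,2,\dots$. We claim that, for the first $n/408$ passes, odd visits load and even visits exchange.

Consider an odd visit $\nu$ to zone $j$. Zone $j+1$ was loaded at the odd visit $\nu+1-N$, or in the initial plan. Lemma 2 applies.

Consider an even visit. Zone $j-1$ was just loaded, and zone $j$ was loaded at visit $\nu-N$ or initially. Path $j$ was freed at visit $\nu+1-N$, or had survival 1 initially, and its exposure has not changed since. A chain of exchanges spaced $N-1$ visits apart has at most $2k$ members in $k$ passes. Every freed path therefore has survival at least $1-204k/n\ge1/2$, and Lemma 3 applies. This proves the claim.

After $k$ passes, the last $N-1$ visits have freed $(N-1)/2$ distinct paths, and none has been covered again. Hence
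$$P\le1-\frac{N-1}{2N}\cdot\frac{1-204k/n}{1+3n^{-3}}.$$
Loading every zone shows that $P^*\ge1-2^{-n/2}-3n^{-3}$. Choose $N$ large in terms of $\eta$, and then take $n$ large and $k/n$ small. The horizon is $N(2n+1)$. Other horizons are obtained by appending periods in which all widths are zero. ∎

*Proof of Theorem 1(a).* In Example 2, path $z$ always has exposure less than $(2\ln2)/5$, so its residual weight lies in $(7.5,10]$. Closing period $i$ therefore obeys three rules.

- (i) All effort goes to $s$ if, with that allocation, the residual weight of $s$ is at least $2\rho_i$.
- (ii) No effort goes to $s$ if, with none, its residual weight is at most $1.5\rho_i$.
- (iii) If some effort goes to $z$, the resulting residual weight of $s$ is at most $2\rho_i$.

Below, "path $s$" means the path of weight 1 that starts on track $s$.

*Pass 1.* The first period goes to $y$, since $61/e>8\ln16$. All zones become deep, because the first-pass bound for track 3 in Lemma 2 also holds for $s$. Every closing period goes to $s$ by rule (i), because the newly arrived weight $4\rho_i$ is only halved.

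In all later passes, $y$ has marginal value at most $61e^{-10}$ in the first period. The last portion of $r$ alone gives $r$ marginal value at least $(\ln16)/8$. So the first period goes to $r$. Weight originating on $r$ then contributes less than $\rho_i/2$ to track $s$ in closing period $i$.

*Pass 2.* Path $s$ has survival at most $2^{-2n}$, so it does not disturb Lemma 2. Zones 1, 2, and 3 become loaded in turn.

If closing periods $1,\dots,i$ are withdrawn from $s$, its residual weight in closing period $i$ is at most $\rho_i+\rho_i/2$. By rule (ii) and induction, all closing periods are withdrawn. Path $s$ now has survival 1.

*Pass 3.* Zones 1 and 2 remain loaded. In zone 3, track 3 has residual weight less than $1/n$, while $s$ always has at least $1/n$. Their widths are equal, so Lemma 3 applies with $s$ in place of track 3. Path 2 is freed.

*Closing periods from pass 3 onward.* We show by induction on the pass that closing periods $i>n$ give no effort to $s$, and that path $s$ ends the pass with survival at most $2\rho_n$.

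The survival bound holds after closing period $n$. This is clear if the first $n$ closing periods all go entirely to $s$. Otherwise, apply rule (iii) to the last one that does not. The remaining ones up to $n$ can only add exposure. For $i>n$, the residual weight without effort is then at most $2\rho_n+\rho_i/2\le1.5\rho_i$, so rule (ii) completes the induction.

Zone 3 contributes a factor of at least $1/n$ to the survival of path $s$. The closing periods alone therefore contribute at most $2n\rho_n\le2^{-n/2}$. From pass 4 onward, $s$ receives no effort in zone 3: in Lemma 2 it satisfies the bound used for track 3, and in Lemma 3 its residual weight is below that of track 3.

*Later passes.* Pass 4 begins with zone 2 loaded and path 2 free, so the ring proceeds as in Example 1. For $3\le k\le n/1300$, some main path has survival at least $1-204k/n$ after pass $k$.

Now load all three zones, leaving the other periods unchanged. This reduces the survival of every main path to at most $2^{-n/2}$. The loss on path $s$ and the feeders is $o(1)$ as $n\to\infty$, and the remaining paths are unaffected. The total weight is at most $83+o(1)$. Hence
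$$\delta_k\ge\frac{1-204/1300-o(1)}{83}>\frac1{100}.$$
Monotonicity covers $k<3$. The horizon is $8n+5$, and other horizons are obtained by padding as before. ∎

## CHAPTER III. ARBITRARY DISCRETE-TIME MOTION

This chapter gives a lower bound for every number of passes. We describe a two-cell model, specify two examples, and then analyze the resulting recurrences.

THEOREM 2. *There is an absolute $c>0$ such that, for all $T\ge3$ and $k\ge1$, some problem with two cells, $W=1$, and $m(t)=2/T$ has*
$$\delta_k\ge c\min\{1,T/k\}$$
*from the myopic start.*

Any motion on two cells is a finite mixture of deterministic paths. These problems therefore belong to the multiscenario class of reference [a].

### Target Motion Model

Label the cells $\pm1$, and write $\sigma_t$ for the target's cell, with $t$ read modulo $T$. Put $\theta=2\pi/T$.

We first define a *reference law*, whose expectation is $E$ in this chapter. A hidden variable $Z$ is drawn. Given $Z$, the $\sigma_t$ are independent with means $D_t=D_t(Z)$. Let
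$$\Phi(h)=E\exp\Big(-\sum_th_t\sigma_t\Big),\qquad h_t^0=\frac{\sin\theta t}{10T}.$$
The actual target law has density $\exp(-\sum_th^0_t\sigma_t)/\Phi(h^0)$ with respect to the reference law.

### Examples

**Example 3: Two opposing scenarios.** Let $0<v\le1/2$. Take $Z=\pm1$ with equal probabilities, and let $D_t=Z\sqrt{1-v}$.

**Example 4: Scenarios on a sphere.** Let $1/T\le\varepsilon\le1/2$ and $\lambda=\sqrt{1-\varepsilon}$. Take $Z$ uniform on the unit sphere of $\mathbb R^3=\mathbb R\times\mathbb C$, and let
$$D_t=\langle Z,d_t\rangle,\qquad d_t=(\lambda,\sqrt\varepsilon\,e^{i\theta t}).$$

Both reference laws are invariant under $\sigma\mapsto-\sigma$ and under $(\sigma_t)\mapsto(-\sigma_{-t})$.

### Proof of the Lower Bound

Write a plan as $\psi(\pm1,t)=1/T\pm(h_t-h_t^0)$. Its failure probability is $\Phi(h)/(e\Phi(h^0))$. Every $h$ with $\max_t|h_t|\le1/(2T)$ is feasible.

An even split of effort multiplies all survivals by the same number. The myopic start therefore produces the same reallocations as the start $h=h^0$.

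Compare $h$ with the feasible point $0$. Sign symmetry gives $\Phi(h)=E\cosh(\sum h_t\sigma_t)$, and $\Phi(h^0)\le e^{0.1}$. Thus
$$P^*-P[\psi]\ge\frac{\Phi(h)-1}{e\Phi(h^0)}\ge\frac17E\Big(\sum_th_t\sigma_t\Big)^2.\tag{III-1}$$

Let $h_\tau$ be the value assigned at the $\tau$th reallocation when $\Phi$ is minimized cyclically without constraints. Set $h_\tau=h^0_\tau$ for $-T<\tau\le0$. We will prove by induction that
$$|h_\tau|\le\frac1{2T}\qquad(\tau\le kT).\tag{III-2}$$
This shows that the $h_\tau$ are the algorithm's actual iterates. All $O(\cdot)$ constants below are absolute, and the estimate of $h_\tau$ uses (III-2) only at earlier indices.

Call $\tau-T<s\le\tau$ the *window* at $\tau$. Let $E_\tau$ be expectation under the reference law reweighted by $\exp(-\sum h_s\sigma_s)$ over this window, and normalized. Minimization in one coordinate gives
$$E_\tau\sigma_\tau=0,\qquad\tanh(h_\tau-h_{\tau-T})=E_{\tau-1}\sigma_\tau.$$
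The first identity also holds at $\tau=0$, by the reflection symmetry and the oddness of $h^0$.

Given $Z$, the reweighted mean of $\sigma_s$ is $\varphi(D_s,h_s)$, where
$$\varphi(D,h)=\frac{D-\tanh h}{1-D\tanh h},\qquad\partial_h\varphi=-(1-\varphi^2).$$
Expanding $E_\tau\sigma_\tau=0$ gives
$$E_\tau D_\tau=h_\tau(1-E_\tau D_\tau^2)+O(T^{-2}).\tag{III-3}$$
Subtracting $E_{\tau-1}\sigma_{\tau-1}=0$ from the update and using the mean value theorem gives
$$\tanh(h_\tau-h_{\tau-T})=E_{\tau-1}\big[\varphi(D_\tau,h_{\tau-T})-\varphi(D_{\tau-1},h_{\tau-T})\big]+v_\tau(h_{\tau-1}-h_{\tau-T}).\tag{III-4}$$
Here $v_\tau=1-E_{\tau-1}\varphi(D_{\tau-1},\tilde h)^2$ for some $\tilde h$ between $h_{\tau-1}$ and $h_{\tau-T}$.

LEMMA 4. *Suppose $0\le v_\tau\le3/4$ and $|r_\tau-(1-v_\tau)r_{\tau-T}-v_\tau r_{\tau-1}|\le\eta$. Then the maximum of $|r_\tau|$ increases by at most $4\eta$ from one block of $T$ indices to the next.*

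*Proof.* If $M$ is the earlier maximum, induction gives $|r_\tau|\le(1-v_\tau)M+v_\tau(M+4\eta)+\eta\le M+4\eta$. ∎

**Analysis of Example 3.** Suppose $k\ge T^2$, and take $v=c_1T^2/k$ for a small absolute constant $c_1$.

The first term on the right of (III-4) vanishes. By (III-3), $E_{\tau-1}D=O(1/T)$. With $x=\tanh\tilde h$, it follows that
$$v_\tau=vE_{\tau-1}\frac{1-x^2}{(1-Dx)^2}=v\big(1+O(T^{-2})\big).$$
Therefore
$$h_\tau=(1-v)h_{\tau-T}+vh_{\tau-1}+O(v/T^3).$$

Define $\Omega$ by $(1-v)(\Omega T-2\pi)+v\Omega=0$. Then $|\Omega-\theta|=O(v/T^2)$, and Taylor expansion gives
$$(1-v)e^{-i\Omega T}+ve^{-i\Omega}=1+O(v/T^2).$$
Apply Lemma 4 to $r_\tau=h_\tau-\sin(\Omega\tau)/(10T)$. For $\tau\le kT$,
$$r_\tau=O(v/T^2+kv/T^3)=O(c_1/T).$$
This proves (III-2) when $c_1$ is small.

On the final window, $10Th_\tau$ is within $O(c_1)$ of a sequence $\sin(\theta\tau+\text{const})$, whose squares sum to $T/2$. Hence $\sum h_\tau^2\ge1/(400T)$. The conditional variance of $\sum h_\tau\sigma_\tau$ given $Z$ is $v\sum h_\tau^2$. By (III-1),
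$$\delta_k\ge\frac{c_1T}{2800k}\qquad(k\ge T^2).\tag{III-5}$$

**Analysis of Example 4.** Take $\varepsilon=c_2\min\{1,T/k\}$ for a small absolute constant $c_2$, and suppose that $\varepsilon\ge1/T$. We use this inequality repeatedly to absorb errors. With sums taken over the window at $\tau$, put
$$\xi_\tau=\sum_sh_sd_s,\qquad q_\tau=\langle\xi_\tau,d_\tau\rangle.$$
We will show that the component of $\xi_\tau$ perpendicular to $d_\tau$ rotates with almost constant length.

*Step 1: Moments.* Under $E_\tau$, the density of $Z$ is proportional to $\prod_s(\cosh h_s-D_s\sinh h_s)$. It is therefore proportional to
$$\exp\big(-\langle Z,\xi_\tau\rangle-R(Z)+O(T^{-2})\big),\qquad R=\tfrac12\sum_sh_s^2D_s^2=O(1/T).$$
Let $\hat E$ use the density proportional to $e^{-\langle Z,\xi_\tau\rangle}$. For any function $F$ of $Z$ with $|F|\le1$,
$$E_\tau F=\big(\hat EF-\hat E[FR]\big)\big(1+O(1/T)\big)+O(T^{-2}).\tag{III-6}$$
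Differentiating $Ee^{-\langle Z,\xi\rangle}=\sinh|\xi|/|\xi|$ once and twice gives
$$\hat EZ=-G_\tau\xi_\tau,\qquad\hat ED_\tau^2=G_\tau+O(q_\tau^2),\qquad G_\tau=\tfrac13+O(|\xi_\tau|^2).$$
The number $G_\tau$ is bounded away from zero, because $|\xi_\tau|\le1/2$.

Equations (III-3) and (III-6) now give $q_\tau=O(1/T)$. Since $q_\tau=\lambda^2\sum h_s+O(\varepsilon)$, we obtain
$$\sum_sh_s=O(\varepsilon),\qquad|\xi_\tau|=O(\sqrt\varepsilon),\qquad G_\tau=\tfrac13+O(\varepsilon).$$

We need four further estimates:
$$\begin{aligned}
E_\tau Z&=-G_\tau\xi_\tau+O(\sqrt\varepsilon/T),&E_\tau D_\tau^2&=G_\tau+O(1/T),\\
E_\tau[D_{\tau+1}^2-D_\tau^2]&=O(\varepsilon/T),&E_\tau D_\tau&=-G_\tau q_\tau+O(\varepsilon/T).
\end{aligned}\tag{III-7}$$
To prove them, note that both densities are $1+O(\sqrt\varepsilon)$ relative to the uniform law.

- The first follows from (III-6), because $ZR$ is odd and of size $O(1/T)$.
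- The second is immediate from (III-6).
- In the third, the integrand has uniform mean zero and size $O(\sqrt\varepsilon/T)$.
- For the fourth, write $R=\frac12(\sum h_s^2)D_\tau^2+R'$, where $R'$ is even and $O(\sqrt\varepsilon/T)$. Then $\hat E[D_\tau R']=O(\varepsilon/T)$. Also $\hat ED_\tau^3=O(|q_\tau|)$, because it is smooth in $\xi_\tau$ and vanishes by reflection when $q_\tau=0$. Now apply (III-6).

*Step 2: The recurrence.* Equations (III-3) and (III-7) yield
$$q_\tau=-2h_\tau+O(\varepsilon/T).\tag{III-8}$$
Put $g_\tau=\langle d_\tau-d_{\tau-1},\xi_{\tau-1}\rangle$, which is $O(\varepsilon/T)$. We have
$$\varphi(D',h)-\varphi(D,h)=(D'-D)+(D'^2-D^2)\tanh h+O(h^2|D'-D|).$$
By (III-7), the first term on the right of (III-4) is therefore $-G_{\tau-1}g_\tau+O(\varepsilon/T^2)$. Also $v_\tau=1-G_{\tau-1}+O(1/T)$, and inverting the hyperbolic tangent costs $O(T^{-3})$. Hence
$$h_\tau=(1-v_\tau)(h_{\tau-T}-g_\tau)+v_\tau h_{\tau-1}+O(\varepsilon/T^2),\qquad v_\tau=\tfrac23+O(\varepsilon).\tag{III-9}$$

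*Step 3: The rotating component.* For real $t$, complete $d_t$ to an orthonormal frame with
$$e_t=(0,ie^{i\theta t}),\qquad f_t=(-\sqrt\varepsilon,\lambda e^{i\theta t}).$$
For a fixed vector $\xi$, let $q(t)=\langle\xi,d_t\rangle$ and $y(t)=(\langle\xi,f_t\rangle+i\langle\xi,e_t\rangle)/\sqrt\varepsilon$. Differentiation gives
$$y'=-i\theta\lambda y-i\theta q,\qquad q'=\theta\varepsilon\operatorname{Im}y.$$
Let $y_\tau$ be $y(\tau)$ for $\xi=\xi_\tau$. Taking $\xi=\xi_{\tau-1}$ gives the same value, because $\xi_\tau-\xi_{\tau-1}$ is parallel to $d_\tau$. In particular, $y_\tau=O(1)$.

Integrate over $[\tau-1,\tau]$ with $\xi=\xi_{\tau-1}$, and use (III-8). This gives
$$y_\tau=e^{-i\theta\lambda}y_{\tau-1}+2i\theta h_{\tau-1}+O(\varepsilon/T^2),\qquad g_\tau=\theta\varepsilon\operatorname{Im}y_\tau+O(\varepsilon/T^2).\tag{III-10}$$
The definition of $y_\tau$, together with $\sum h_s=O(\varepsilon)$, also gives
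$$y_\tau=\sum_sh_se^{i\theta(s-\tau)}+O(\varepsilon).\tag{III-11}$$

Put $\omega=2\pi(1-\lambda)$, so that $\pi\varepsilon\le\omega\le2\pi\varepsilon$. For $\tau\ge T$, iterate (III-10) $T$ times. By (III-11), the resulting sum $\sum_{j=0}^{T-1}e^{-i\theta\lambda j}h_{\tau-1-j}$ equals $y_{\tau-1}+O(\varepsilon)=y_\tau+O(\varepsilon)$. Thus
$$(1-2i\theta)y_\tau=e^{i\omega}y_{\tau-T}+O(\varepsilon/T).\tag{III-12}$$
Since $|1-2i\theta|=1+O(T^{-2})$, we have $|y_\tau|=|y_{\tau-T}|+O(\varepsilon/T)$.

Equations (III-11) and (III-10) give $|y_\tau|=1/20+O(\varepsilon)$ for $0\le\tau<T$. Since $k\varepsilon/T\le c_2$,
$$|y_\tau|=\tfrac1{20}+O(c_2)\qquad(0\le\tau\le kT).\tag{III-13}$$

*Step 4: Feasibility.* It remains to close the induction for (III-2). Define
$$a=\frac{i\theta\varepsilon}{1-e^{-i\omega}},\qquad V_\tau=\operatorname{Re}(ay_\tau),\qquad L_\tau=\operatorname{Re}(i\theta ay_\tau).$$
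Then $|a|\le\pi/T$ and $L_\tau=O(T^{-2})$. For $\tau\ge T$, equations (III-10) and (III-12) give
$$V_\tau-V_{\tau-T}+g_\tau=2L_\tau+O(\varepsilon/T^2),\qquad V_\tau-V_{\tau-1}=-L_\tau+O(\varepsilon/T^2).$$
Because $2(1-v_\tau)-v_\tau=O(\varepsilon)$, the sequence $V_\tau$ also satisfies (III-9). Lemma 4 therefore applies to $h_\tau-V_\tau$ for $\tau\ge T$, with $\eta=O(\varepsilon/T^2)$.

For $0\le\tau<T$, apply Lemma 4 directly to (III-9), treating $g_\tau$ as an error. This gives $T|h_\tau|\le1/10+O(\varepsilon)$. By (III-13), $T|V_\tau|\le\pi/20+O(c_2)$ throughout. Combining these estimates,
$$T|h_\tau|\le\frac1{10}+\frac{2\pi}{20}+O(c_2)<\frac12\qquad(\tau\le kT)$$
when $c_2$ is small. This proves (III-2).

On the final window, Jensen's inequality gives
$$E\Big(\sum h_s\sigma_s\Big)^2\ge E\langle Z,\xi_{kT}\rangle^2=\tfrac13|\xi_{kT}|^2\ge\tfrac13\varepsilon|y_{kT}|^2.$$
By (III-1) and (III-13), $\delta_k$ is at least an absolute positive multiple of $\varepsilon$.

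*Proof of Theorem 2.* Let $\varepsilon=c_2\min\{1,T/k\}$. If $\varepsilon\ge1/T$, use Example 4. Otherwise, use Example 3 with $k'=\max\{k,T^2\}$. Then (III-5) gives
$$\delta_k\ge\delta_{k'}\ge\frac{c_1}{2800}\min\{T/k,1/T\}\ge\frac{c_1\varepsilon}{2800}.\qquad∎$$

## CHAPTER IV. GENERAL BOUNDS ON THE NUMBER OF PASSES

The first section shows that Theorem 2 is sharp. The second removes the factor $T$ by changing the algorithm, and the third lists the questions left open.

Let $y_t$ be the exposure under an optimal plan, and let $Y=\sum_ty_t$. Put $H(u)=u-u\ln u$. The tangent line to $e^{-Y}$ at $Y=-\ln u$ gives
$$uY\ge H(u)-e^{-Y}\qquad(0<u\le1).\tag{IV-1}$$

### Rate of the Basic Algorithm

THEOREM 3. *For every problem of Chapter I, Brown's algorithm satisfies $\delta_k\le3T/k$ for $k\ge1$, from the myopic start or from any initial plan.*

*Proof.* The case $T=1$ is trivial. In pass $k$, let $u_0$ be the initial survival, $u_t$ the survival after period $t$ is reallocated, and $x_t$ the new exposure. For each path, let $\bar u$ and $\underline u$ be the largest and smallest of $u_1,\dots,u_T$.

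Since $u_t\le\min\{\bar u,e^{-(x_1+\dots+x_t)}\}$,
$$\sum_tu_tx_t\le\int_0^{-\ln u_T}\min\{\bar u,e^{-z}\}\,dz=H(\bar u)-u_T.$$
By (I-1) and (IV-1),
$$\sum_tE[u_tx_t]\ge E[\underline uY]\ge EH(\underline u)-Ee^{-Y}.$$
As a function of $\sqrt u$, $H$ has derivative between 0 and $4/e$. Consequently,
$$\delta_k\le E[H(\bar u)-H(\underline u)]\le\frac4e\sum_{t=2}^TE\big|\sqrt{u_t}-\sqrt{u_{t-1}}\big|.$$

Applying (I-1) to the old allocation gives $E[u_t\ln(u_t/u_{t-1})]\le0$. Using $\ln x\ge2(1-x^{-1/2})$, we get
$$E[u_{t-1}-u_t]\ge E\Big[u_{t-1}-u_t+u_t\ln\frac{u_t}{u_{t-1}}\Big]\ge E\big(\sqrt{u_t}-\sqrt{u_{t-1}}\big)^2.$$
The Cauchy–Schwarz inequality now yields
$$\delta_k^2\le C(\delta_{k-1}-\delta_k),\qquad C=16(T-1)/e^2.$$
If $\delta_k>0$, then $1/\delta_k-1/\delta_{k-1}\ge1/(C+\delta_k)\ge1/(3T)$. Summing over the passes proves the theorem. ∎

### A Damped Algorithm

Start from $\psi=0$. Pass $k$ proceeds as follows.

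1. Set $\alpha=2/(k+1)$, and multiply the whole plan by $1-\alpha$.
2. For $t=1,\dots,T$, add effort $\alpha m(t)$ to period $t$ so as to maximize the detection probability, keeping all effort already placed.

Each addition is a stationary target problem, conditioned on the failure of all effort already placed, including that at time $t$. For a Markov target, one backward and one forward recursion per pass supply these distributions, as in reference [a]. The first pass again produces the myopic plan.

THEOREM 4. *For every problem of Chapter I, the damped algorithm satisfies $\delta_k\le6P^*/(k+4)$.*

*Proof.* Let $u$ and $u'$ be the survivals before and after pass $k$. Let $z_t$ be the exposure added at time $t$, and let $u_t\ge u'$ be the survival just after that addition.

The addition gains $E[u_t(e^{z_t}-1)]\ge E[u_tz_t]$. Its optimality gives $E[u_tz_t]\ge\alpha E[u_ty_t]$. Summing over $t$ and using (IV-1),
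$$Eu^{1-\alpha}-Eu'\ge\alpha E[u'Y]\ge\alpha(\delta_k+S_k),\qquad S_k=E[-u'\ln u'].$$
For $x\ge0$, the power series gives $e^{\alpha x}-1-\alpha x\le\alpha^2(e^x-1-x)$. Taking $x=-\ln u$,
$$Eu^{1-\alpha}\le Eu+\alpha S_{k-1}+\alpha^2R_{k-1},\qquad R_{k-1}=E[1-H(u)].$$
Both $S_{k-1}$ and $R_{k-1}$ are nonnegative, and their sum is $1-Eu\le P^*$.

Put $\Lambda_k=(k+2)(k+3)\delta_k+2(k+2)S_k$. Combining the two inequalities and multiplying by $(k+1)(k+2)$ gives
$$\Lambda_k\le\Lambda_{k-1}+2S_{k-1}+\frac{4(k+2)}{k+1}R_{k-1}\le\Lambda_{k-1}+6P^*.$$
Since $\Lambda_0=6P^*$,
$$\delta_k\le\frac{6(k+1)P^*}{(k+2)(k+3)}\le\frac{6P^*}{k+4}.\qquad∎$$

### Outstanding Problems

For a single Markov chain, Theorems 1 and 3 determine the order in $T$ of the number of passes at any fixed accuracy below $1/100$. We have not proved the joint order $T/\varepsilon$ within that class. We also do not know the largest constant that can replace $1/100$ in Theorem 1(a), or whether the rate in Theorem 4 is sharp.
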